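# An Everywhere Differentiable Inner Function of Optimal Besov Smoothness for Kolmogorov's Superpositions

Claude

*Autonomous unpublished manuscript*

**Abstract**—*The inner function $\psi$ in Sprecher's form*

$$f(x_1,\dots,x_n)=\sum_{q=0}^{2n}\Phi_q\left[\sum_{p=1}^n\alpha_p\psi(x_p+qa)\right]$$

*of Kolmogorov's theorem can be Lipschitz, but it cannot be continuously differentiable. This paper gives an explicit, strictly increasing $\psi$ that is differentiable at every point. It represents every continuous function on a cube, with continuous $\Phi_q$, for every $n\ge2$ and all Diophantine weights $\alpha_p$, including Sprecher's. It lies locally in every Besov space of positive order that is not contained in $C^1$, and splines with $O(M)$ knots approximate it within $2^{-M}$. We also consider translation invariant Banach spaces in which the test functions are dense and act as multipliers. For rationally independent weights, such a space locally contains an inner function if and only if it is not contained in $C^1$.*

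**Keywords**—Kolmogorov superpositions, Inner functions, Differentiability, Besov spaces, Feedforward neural networks.

## 1. INTRODUCTION

Kolmogorov (1957) proved that continuous functions of one variable and addition suffice to build every continuous function on a cube of dimension $n\ge2$. In the form due to Sprecher (1965),

$$f(x_1,\dots,x_n)=\sum_{q=0}^{2n}\Phi_q(y_q),\qquad y_q=\sum_{p=1}^n\alpha_p\psi(x_p+qa),$$

where only the continuous functions $\Phi_q$ depend on $f$. In the network of Hecht-Nielsen (1987), $\psi$ is the activation function of a fixed hidden layer. One therefore wants $\psi$ to be explicit and as smooth as possible.

Theorem 1 of Sprecher (1996) specifies $\psi$ by a formula in the base $\gamma$ digits of its argument, where $\gamma\ge2n+2$. It uses $a=1/(\gamma(\gamma-1))$ and

$$\alpha_1=1,\qquad \alpha_p=\sum_{r=1}^\infty\gamma^{-(p-1)\frac{n^r-1}{n-1}}\quad(2\le p\le n).\tag{1}$$

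Köppen (2002) found that this $\psi$ is neither continuous nor monotone and proposed a correction, which Braun and Griebel (2009) justified. The corrected function is Hölder continuous. Lipschitz inner functions had been obtained by Fridman (1967), and in the shifted form by Sprecher (1972); see also Kahane (1975) and the algorithm of Actor and Knepley (2017). Sprecher (1993) gave a continuous inner function independent of $n$, and Brattka (2007) treats computability.

In the other direction there is the theorem of Vitushkin and Henkin (1967), of which Kaufman (1974) gave a short proof:

**(VH)** *Given finitely many $C^1$ functions $y_q$ on a cube of dimension $n\ge2$, some continuous function on the cube is not of the form $\sum_q\Phi_q(y_q)$ with continuous $\Phi_q$.*

Smooth constructions, such as that of Song et al. (2025), accordingly give up exact representation. To our knowledge, the Lipschitz condition has remained the best known regularity of inner functions that serve all continuous $f$.

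The present paper shows that this regularity can be raised up to the limit set by (VH). Theorem 1 keeps the $2n+1$ terms and the weights of Sprecher (1996), and after a dilation also the shift. It replaces the inner function by an explicit one that is everywhere differentiable, independent of $n$, and optimal in the Besov scale. Theorem 2 shows that (VH) is the only obstruction in a large class of function spaces. For the outer functions we claim only continuity and a uniform bound.

Several ideas are borrowed. The outer functions come from Kolmogorov's iteration. Letting an approximation to $\psi$ increase only where its shifts have been made constant goes back to Fridman (1967) and Sprecher (1972), and is the purpose of the "plugs" of Actor and Knepley (2017). We carry out this step on the derivative, using the logarithmic cutoffs familiar from potential theory. The result is a derivative of the kind discovered by Pompeiu (1907), and we control it by comparing averages with point values, as Katznelson and Stromberg (1974) did.

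## 2. MAIN RESULTS

Let $n\ge2$ and $\alpha\in\mathbb R^n$. We call a continuous $\psi:\mathbb R\to\mathbb R$ an *inner function for $\alpha$* if, for every compact cube $K\subset\mathbb R^n$, every continuous $f:K\to\mathbb R$ can be written as

$$f(x_1,\dots,x_n)=\sum_{q=0}^{2n}\Phi_q\left[\sum_{p=1}^n\alpha_p\psi(x_p+q)\right]\tag{2}$$

with continuous $\Phi_q:\mathbb R\to\mathbb R$. The unit shift is a normalization: the function $a\psi(x/a)$ then works with any prescribed shift $a>0$.

For $H\ge1$ put

$$\Lambda(H)=\min\left\{\Big|\sum_pm_p\alpha_p\Big|:\ m_p\in\mathbb Z,\ 0<\max_p|m_p|\le H\right\}.$$

The weights are *rationally independent* if $\Lambda(H)>0$ for all $H$. They are *Diophantine* if $\Lambda(H)\ge cH^{-\tau}$ for some $c,\tau>0$. It is classical that almost all weights are Diophantine, as are all rationally independent algebraic weights, such as $\alpha_p=2^{(p-1)/n}$.

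Define

$$r_k=2^{-j}k-2^{j+1}\qquad(4^j\le k<4^{j+1},\ j=0,1,\dots).$$

Every tail of this sequence is dense in $\mathbb R$. Write $t_+=\max(t,0)$ and $\theta(t)=\min\{1,(2-|t|)_+\}$. For $k\ge1$ let

$$\begin{gathered}N_k=2^{k^2},\qquad\rho_k=2^{-N_k},\qquad\sigma_k=\rho_k^2,\\ b_k(t)=\frac1{N_k}\sum_{i=N_k+1}^{2N_k}\theta(2^it),\qquad T_k(t)=\frac1{N_k}\left(1-\frac{|t-r_k|}{\sigma_k}\right)_+.\end{gathered}\tag{3}$$

Finally, put

$$B_k(t)=\sum_{l\in\mathbb Z}b_k(t-r_k-l),\qquad g=\sum_{k=1}^\infty T_k\prod_{j>k}(1-B_j),\qquad\psi(x)=\int_{-\infty}^xg(t)\,dt.\tag{4}$$

We write $\Delta_h^m$ for the $m$th forward difference with step $h$.

**THEOREM 1.** *The function $\psi$ defined by (3) and (4) is an inner function for every Diophantine $\alpha\in\mathbb R^n$ and every $n\ge2$, and (2) holds with $\|\Phi_q\|_\infty\le2\|f\|_\infty$. Moreover:*

*(i) $\psi$ is bounded, strictly increasing, and differentiable at every point, with $0\le\psi'\le1$.*

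*(ii) For $0<\lambda\le\infty$ and every integer $m>1+1/\lambda$,*

$$\|\Delta_h^m\psi\|_{L^\lambda(\mathbb R)}\le C_{m,\lambda}\frac{h^{1+1/\lambda}}{\log(1/h)}\qquad(0<h\le\tfrac12).\tag{5}$$

*(iii) For each $x$ outside a set of Hausdorff dimension zero there is a polynomial $P_x$ such that $\psi(x+h)=P_x(h)+O(|h|^m)$ as $h\to0$, for every $m$.*

*(iv) For each integer $M\ge2$ there is a spline with $O(M)$ knots and degree $O(\sqrt{\log M})$ that is within $2^{-M}$ of $\psi$ on $\mathbb R$. Its knots and coefficients are rational and computable in time polynomial in $M$.*

The theorem applies to the original weights:

**LEMMA 1.** *For all integers $n,\gamma\ge2$, the weights (1) are Diophantine.*

Let $s>0$ and $0<\lambda,\mu\le\infty$. A continuous function $u$ is *locally in the Besov space* $B^s_{\lambda,\mu}$ if, for every bounded interval $J$,

$$\Big(2^{js}\sup_{0<h\le2^{-j}}\|\Delta_h^mu\|_{L^\lambda(J)}\Big)_{j\ge1}\in\ell^\mu.$$

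The choice of the integer $m>s$ is immaterial (DeVore & Lorentz, 1993, Chapter 2).

**COROLLARY 1.** *Let $n\ge2$ and let $\alpha\in\mathbb R^n$ be Diophantine. Some inner function for $\alpha$ is locally in $B^s_{\lambda,\mu}$ if and only if*

$$s<1+1/\lambda,\qquad\text{or}\qquad s=1+1/\lambda\ \text{ and }\ \mu>1.\tag{6}$$

*The function of Theorem 1 is locally in all these spaces at once. No inner function satisfies (5), for any $\lambda$, with the logarithm raised to a power greater than one.*

For example, the Sobolev space $H^s=B^s_{2,2}$ locally contains an inner function exactly when $s\le3/2$.

The same dichotomy holds beyond the Besov scale. Call a real Banach space $X$ *admissible* if:

- the inclusions $C_c^\infty(\mathbb R)\subset X\subset\mathcal D'(\mathbb R)$ are continuous, and $C_c^\infty$ is dense in $X$;
- translations are isometries of $X$;
- multiplication by each $\chi\in C_c^\infty$ is bounded on $X$.

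We say that $u$ is *locally in $X$* if $\chi u\in X$ for all $\chi\in C_c^\infty$.

**THEOREM 2.** *Let $X$ be admissible, let $n\ge2$, and let $\alpha\in\mathbb R^n$ be rationally independent. Some inner function for $\alpha$ is locally in $X$ if and only if $X\not\subset C^1(\mathbb R)$. In that case it can be chosen to have property (i) of Theorem 1.*

Both theorems come from formula (4), which we now consider with more general data in place of (3). Let $0<\sigma_k<\rho_k\le1/4$. Let $b_k:\mathbb R\to[0,1]$ be continuous, equal to $1$ for $|t|\le\sigma_k$ and to $0$ for $|t|\ge\rho_k$. Put

$$I_k=(r_k-\sigma_k,r_k+\sigma_k),\qquad G_0=\varnothing,\qquad G_k=\big(G_{k-1}\setminus(\overline{I_k}+\mathbb Z)\big)\cup I_k.$$

Let $T_k\ge0$ be continuous, positive on $I_k$, and zero outside $G_k$. The finite stages of (4) are

$$g_0=0,\qquad g_k=(1-B_k)g_{k-1}+T_k,\qquad\psi_k(x)=\int_{-\infty}^xg_k(t)\,dt.\tag{7}$$

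By induction, $G_k$ is a finite union of bounded open intervals, $g_k$ vanishes outside $G_k$, and

$$\text{no two distinct points of }G_k\text{ differ by an integer.}\tag{8}$$

Write $\mathcal Mv(t)=\sup_{h>0}\frac1{2h}\int_{t-h}^{t+h}v$, with no absolute value. We shall impose three conditions.

**(A)** $\sum_k\|T_k\|_\infty\le1$, and $\sum_{j>k}\rho_j<\sigma_k$ for every $k$.

**(B)** $\mathcal Mb_k\le b_k+\eta_k$ everywhere, with constants $\eta_k\ge0$ such that $\sum_k\eta_k<\infty$.

**(C)** There are positive integers $D_k$ such that the integral of $g_k$ over each component of $G_k$ is a positive integer multiple of $1/D_k$.

Under (A), we have $0\le g_k\le1$ and $g_k\to g$ pointwise. By (8), $G_k$ has measure at most $1$, so that $0\le\psi_k\le1$. Also by (8), $\int_{G_{k-1}}B_k\le2\rho_k$. Hence

$$\|g_k-g_{k-1}\|_1\le e_k:=2\rho_k+\|T_k\|_1,\qquad\|\psi-\psi_k\|_\infty\le\varepsilon_k:=\sum_{j>k}e_j\to0.\tag{9}$$

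The next lemma supplies (B), and the one after it supplies the representation.

**LEMMA 2.** *Let $L\ge0$ and $0<s_i\le s_{i-1}/2$ for $1\le i\le N$. Let $v_i:\mathbb R\to[-L,1]$ be continuous, equal to $1$ for $|t|\le s_i$ and to $0$ for $|t|\ge s_{i-1}$. Then $v=N^{-1}\sum_iv_i$ satisfies*

$$-L/N\le v\le1,\qquad\mathcal Mv\le v+(L+4)/N.$$

**LEMMA 3.** *Suppose that (A) and (C) hold, that $\alpha$ is rationally independent, and that*

$$D_k\varepsilon_k/\Lambda(D_k)\to0.\tag{10}$$

*Then $\psi$ is an inner function for $\alpha$, and (2) holds with $\|\Phi_q\|_\infty\le2\|f\|_\infty$.*

The three lemmas are proved in Section 5.

## 3. COMPUTATION OF $\psi$

In this section the data are those of (3). Condition (A) holds because $N_1=2$ and $N_{k+1}\ge8N_k$. Lemma 2, with $L=0$ and $s_i=2^{-N_k-i}$, gives (B) with $\eta_k=4/N_k$. Since $\|T_k\|_1=\sigma_k/N_k$,

$$e_k\le3\rho_k,\qquad\varepsilon_k\le4\cdot2^{-N_{k+1}}.\tag{11}$$

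For $j\le k$, the functions $N_jB_j$ and $N_jT_j$ are piecewise linear, with integer coefficients and with knots in $\sigma_k\mathbb Z$. By (7), $N_1\cdots N_k\,g_k$ is therefore a polynomial of degree at most $k$ with integer coefficients between consecutive points of $\sigma_k\mathbb Z$. The components of $G_k$ have their endpoints in $\sigma_k\mathbb Z$. Since $b_k(t)<1$ for $|t|>\sigma_k$, induction shows that $g_k>0$ on $G_k$. Thus (C) holds with

$$D_k=(k+1)!\,N_1\cdots N_k\,\sigma_k^{-(k+1)},\qquad\log D_k=O(kN_k).\tag{12}$$

Now let $k\ge2$. Then $r_k\in\sigma_{k-1}\mathbb Z$ and $\rho_k\le\sigma_{k-1}$. For $c\in r_k+\mathbb Z$, the interval $(c,c+\sigma_{k-1})$ is either contained in $G_{k-1}$ or disjoint from it. By (8), it is contained in $G_{k-1}$ for at most one $c$. The same is true of $(c-\sigma_{k-1},c)$. Consequently

$$g_k(t)-g_{k-1}(t)=T_k(t)-\frac1{N_k}\sum_c\ \sum_{i=N_k+1}^{2N_k}\theta\big(2^i(t-c)\big)\,g_{k-1}(t),\tag{13}$$

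where $c$ takes at most two values. Stage $k$ thus adds $O(N_k)$ knots, and $\psi_k$ has $O(N_k)$ knots in all.

Given $M$, take the least $k\ge1$ with $N_{k+1}\ge M+2$. Then $N_k<M+2$, and $\|\psi-\psi_k\|_\infty\le2^{-M}$ by (11). The spline $\psi_k$ has $O(M)$ knots and degree at most $k+1=O(\sqrt{\log M})$. Recursion (13), followed by integration, computes it exactly with polynomially many operations on rationals of $O(kN_k)$ bits. This proves Theorem 1(iv).

This estimate concerns the hidden layer only. The cells used in Lemma 3 shrink slowly with $k$, so it does not give an efficient computation of the $\Phi_q$.

## 4. SMOOTHNESS OF $\psi$

**Monotonicity.** Take any data satisfying (A). The points of $I_k$ at which some $B_j$ with $j>k$ is nonzero form a set of measure at most $\sum_{j>k}2\rho_j<|I_k|$. On the rest of $I_k$ we have $g\ge T_k>0$. Every open interval contains some $I_k$, so $\psi$ is strictly increasing.

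**Differentiability.** Take any data satisfying (A) and (B). Recall that $x$ is a Lebesgue point of $P$ if the mean of $|P-P(x)|$ over $[x-h,x+h]$ tends to $0$ with $h$. Fix $k$ and put

$$P=\prod_{j>k}(1-B_j),\qquad P_J=\prod_{k<j\le J}(1-B_j).$$

We claim that every $x$ is a Lebesgue point of $P$. The functions $P_J$ are continuous and decrease to $P\ge0$. So if $P(x)=0$, then $P$ is continuous at $x$.

If $P(x)>0$, then $\sum_jB_j(x)<\infty$. For $h\le1/4$, the function $B_j$ coincides on $[x-h,x+h]$ with a single translate of $b_j$, one whose centre is nearest to $x$. By (B), its mean there is at most $B_j(x)+\eta_j$. Since $0\le P_J-P\le\sum_{j>J}B_j$ and $P_J$ is continuous,

$$\limsup_{h\to0}\frac1{2h}\int_{x-h}^{x+h}|P-P(x)|\le\sum_{j>J}\big(2B_j(x)+\eta_j\big).$$

Letting $J\to\infty$ proves the claim.

Every point is therefore a Lebesgue point of $T_kP$. The series in (4) converges uniformly, so every point is a Lebesgue point of $g$. Hence $\psi'=g$ everywhere. We have proved that *(A) and (B) imply property (i)*.

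**Differences.** For the rest of this section the data are those of (3). Call a continuous function $w$ a *block of level $i$* if, for some $c$, it vanishes outside $[c-2^{1-i},c+2^{1-i}]$, is a polynomial between consecutive knots $c+j2^{-i}$, $|j|\le2$, and satisfies

$$|w^{(\nu)}|\le(\nu+1)2^{i\nu}\qquad(\nu\ge0)$$

away from these five knots.

The function $N_kT_k$ is a block of level $2N_k$. In (13), $g_{k-1}$ is a polynomial of degree less than $k$, bounded by $1$, on each of the two intervals of length $\sigma_{k-1}$ adjoining $c$. Markov's inequality gives there

$$|g_{k-1}^{(\nu)}|\le(2k^2/\sigma_{k-1})^\nu\le2^{\nu N_k}.$$

By Leibniz's rule, $\theta(2^i(t-c))g_{k-1}(t)$ is a block of level $i$. It follows that $\psi$ is a uniformly convergent series of primitives of blocks. There are at most three blocks of each level $i$, and their coefficients have modulus $1/N_k\le2/i$.

Let $A$ be the primitive of a block of level $i$, and put $z=2^ih$. Constants below depend only on $m$ and $\lambda$. Note that $m\ge2$.

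If $z\ge1$, then $|\Delta_h^mA|\le C2^{-i}=Ch/z$, and $\Delta_h^mA$ vanishes outside a set of measure $(m+4)h$.

If $z<1$, consider first those $x$ for which $[x,x+mh]$ contains a knot. They form a set of measure at most $5mh$. Since $A'$ has Lipschitz constant at most $2^{i+1}$, we have $|\Delta_h^mA(x)|\le Chz$ there. For all other $x$ we have $|\Delta_h^mA(x)|\le Chz^{m-1}$, and the difference vanishes unless $x$ lies in an interval of length $4h/z$.

With $\kappa=\min(1,m-1-1/\lambda)>0$ and $\ell=\log_2(1/h)\ge1$, both cases give

$$\|\Delta_h^mA\|_\lambda\le Ch^{1+1/\lambda}\,2^{-\kappa|i-\ell|}.$$

Put $\beta=\min(1,\lambda)$, so that $\|\cdot\|_\lambda^\beta$ is subadditive. Since $1/i\le(1+|i-\ell|)/\ell$,

$$\|\Delta_h^m\psi\|_\lambda^\beta\le C\left(\frac{h^{1+1/\lambda}}{\ell}\right)^\beta\sum_{i\ge1}(1+|i-\ell|)^\beta\,2^{-\beta\kappa|i-\ell|}.$$

The sum is bounded independently of $\ell$. This proves Theorem 1(ii).

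**Pointwise expansions.** Let $Z$ consist of the dyadic rationals and of all $x$ such that

$$\operatorname{dist}(x,r_k+\mathbb Z)<2\rho_k^{1/k}\tag{14}$$

for infinitely many $k$. Since $\sum_k\rho_k^{s/k}<\infty$ for every $s>0$, the set $Z$ has Hausdorff dimension zero.

Let $x\notin Z$, and choose $k_0$ so that (14) fails for all $k>k_0$. The function $\psi_{k_0}$ is a polynomial near $x$. For $k>k_0$, the function $g_k-g_{k-1}$ vanishes within distance $\rho_k^{1/k}$ of $x$. Its integral from $x$ to $x+h$ is therefore zero unless $\rho_k\le|h|^k$, in which case its modulus is at most $3|h|^k$ by (11). Given $m$, the terms with $k_0<k<m$ vanish for small $h$, and the later ones sum to $O(|h|^m)$. Thus

$$\psi(x+h)=\psi(x)-\psi_{k_0}(x)+\psi_{k_0}(x+h)+O(|h|^m),$$

which proves Theorem 1(iii).

## 5. PROOFS

*Proof of Lemma 1.* Put $z_r=\gamma^{-(n^r-1)/(n-1)}$, so that $z_0=1$ and $z_{r+1}=z_r^n/\gamma$. Take integers $m_p$ with $0<\max|m_p|\le H$, and set

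$$Q(z)=\sum_{p=2}^nm_pz^{p-1},\qquad S_j=m_1+\sum_{r=1}^jQ(z_r),\qquad S=\lim_jS_j=\sum_pm_p\alpha_p.$$

If $Q\equiv0$, then $|S|\ge1$. Otherwise $0<|Q(z)|\le2Hz$ for $0<z\le1/(8H)$; the first inequality holds because the lowest nonzero term dominates the others.

Let $k$ be least with $z_k\le1/(8H)$. Then $z_k>(8H)^{-n}/\gamma$. For $j\ge k$, the number $S_j$ is an integer multiple of $z_j^{n-1}$, and

$$|S-S_j|\le4Hz_{j+1}\le\tfrac12z_j^{n-1}.$$

Since $S_{k+1}-S_k=Q(z_{k+1})\ne0$, one of $S_k$ and $S_{k+1}$ is nonzero. Hence $|S|\ge\frac12z_{k+1}^{n-1}\ge cH^{-n^2(n-1)}$, where $c>0$ depends only on $n$ and $\gamma$. ∎

*Proof of Lemma 2.* Clearly $v\le1$. Fix $t$, and let $j$ be the number of indices $1\le i\le N$ with $s_i\ge|t|$. Then $v_i(t)=1$ for $i\le j$ and $v_i(t)=0$ for $i\ge j+2$. Hence $Nv(t)\ge j-L\ge-L$.

For $j+3\le i\le N$ we have $s_{i-1}<2^{j+2-i}|t|\le|t|/2$. The interval $[t-h,t+h]$ then meets the support of $v_i$ only if $h\ge|t|/2$, so

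$$\mathcal Mv_i(t)\le2s_{i-1}/|t|\le2^{j+3-i}.$$

For the other indices we use $\mathcal Mv_i\le1$. Summing gives $N\mathcal Mv(t)\le j+4\le Nv(t)+L+4$. ∎

*Proof of Lemma 3.* Call the components of $\mathbb R\setminus G_k$ *plateaus*. They are finitely many closed intervals, which may be points or half-lines. By (C), $\psi_k$ is constant on each plateau, and its values on different plateaus are different multiples of $1/D_k$ in $[0,1]$.

Fix a cube $K$ and write $y_q(x)=\sum_p\alpha_p\psi(x_p+q)$. A *$q$-cell* of stage $k$ is a nonempty set

$$\{x\in K:\ x_p+q\in J_p\text{ for }1\le p\le n\},$$

where $J_1,\dots,J_n$ are plateaus. The cells have three properties.

1. Every $x\in K$ lies in a $q$-cell for at least $n+1$ values $q\in\{0,\dots,2n\}$. Indeed, by (8), each coordinate excludes at most one value.

2. Their diameters tend uniformly to zero as $k\to\infty$. Indeed, $\psi$ varies by at most $2\varepsilon_k$ on a plateau, and $\psi$ is continuous and strictly increasing on a compact interval containing all the $x_p+q$.

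3. For large $k$, different $q$-cells have disjoint images under $y_q$. Indeed, if $x$ and $x'$ lie in different $q$-cells, then by (9) and (10)
$$|y_q(x)-y_q(x')|\ge\frac{\Lambda(D_k)}{D_k}-2\varepsilon_k\sum_p|\alpha_p|>0.$$

We now apply Kolmogorov's iteration. Let $f\ne0$. Choose $k$ so large that property 3 holds and $f$ oscillates by at most $\|f\|_\infty/(2n+2)$ on each cell. For each $q$-cell $S$, pick $x_S\in S$ and set $\varphi_q=f(x_S)/(n+1)$ on the compact set $y_q(S)$. Extend $\varphi_q$ continuously to $\mathbb R$ with $\|\varphi_q\|_\infty\le\|f\|_\infty/(n+1)$.

Given $x\in K$, select $n+1$ indices as in property 1. The corresponding terms $\varphi_q(y_q(x))$ sum to $f(x)$ with error at most $\|f\|_\infty/(2n+2)$. The other $n$ terms contribute at most $n\|f\|_\infty/(n+1)$. Therefore

$$\Big\|f-\sum_q\varphi_q\circ y_q\Big\|_\infty\le\frac{2n+1}{2n+2}\,\|f\|_\infty.$$

Repeat this step with the successive remainders, and let $\Phi_q$ be the sum of the resulting functions $\varphi_q$. The series converge uniformly and give (2), with $\|\Phi_q\|_\infty\le\frac{2n+2}{n+1}\|f\|_\infty=2\|f\|_\infty$. ∎

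*Proof of Theorem 1.* Conditions (A)–(C) and properties (i)–(iv) were established in Sections 3 and 4. If $\Lambda(H)\ge cH^{-\tau}$, then (11) and (12) give

$$\frac{D_k\varepsilon_k}{\Lambda(D_k)}\le\frac4c\,D_k^{1+\tau}\,2^{-N_{k+1}}\to0,$$

because $N_{k+1}=2^{2k+1}N_k$. Lemma 3 completes the proof. ∎

*Proof of Corollary 1.* Take $m>1+1/\lambda$. By (5), the sequence in the definition of $B^s_{\lambda,\mu}$ is $O(2^{j(s-1-1/\lambda)}/j)$ for the function $\psi$. It lies in $\ell^\mu$ under (6).

If (6) fails, a function locally in $B^s_{\lambda,\mu}$ is locally in $B^{1+1/\lambda}_{\lambda,1}$. So is a function satisfying (5) with a higher power of the logarithm. Such a function is $C^1$, by the standard embeddings

$$B^{1+1/\lambda}_{\lambda,1}\subset B^1_{\infty,1}\subset C^1$$

(Triebel, 1983, Sections 2.5.7 and 2.7.1; see Dispa, 2003, for the description by differences on bounded intervals). By (VH), it is not an inner function. ∎

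Theorem 2 requires a substitute for the cutoffs in (3). Let $X$ be admissible, with norm $\|\cdot\|$. To measure derivatives, define on $C_c^\infty$ the seminorm

$$|v|_*=\inf\{\|u_0\|+\|u_1\|:\ v=u_0+u_1',\ \ u_0,u_1\in C_c^\infty\}.$$

It is translation invariant, and $|v|_*\le\|v\|$ and $|v'|_*\le\|v\|$. For $\chi\in C_c^\infty$, the identity

$$\chi(u_0+u_1')=(\chi u_0-\chi'u_1)+(\chi u_1)'\tag{15}$$

shows that $|\chi v|_*\le C_\chi|v|_*$.

Furthermore, if $v\in C_c^\infty$ is supported in $[-R,R]$ and $V(x)=\int_{-\infty}^xv$, then

$$\|\chi V\|\le C_{\chi,R}\,|v|_*.\tag{16}$$

To see this, write $v=u_0+u_1'$ and apply (15) with a cutoff equal to $1$ on $[-R,R]$. At the cost of a constant factor, we may then assume that $u_0$ and $u_1$ are supported in $[-R-1,R+1]$. On the support of $\chi$,

$$V(x)=u_1(x)+\int_0^{R'}u_0(x-t)\,dt,$$

where $R'$ depends only on $\chi$ and $R$. The integral is a limit in $C_c^\infty$ of Riemann sums, so its norm is at most $R'\|u_0\|$. This proves (16).

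**LEMMA 4.** *Let $X$ be admissible with $X\not\subset C^1$, and let $0<\rho\le1/4$ and $\eta>0$. There is $b\in C_c^\infty(-\rho,\rho)$, equal to $1$ near $0$, such that*

$$0\le b\le1,\qquad|b|_*<\eta,\qquad\mathcal Mb\le b+\eta.$$

*Proof of Lemma 4.* We first construct a peak, then flatten its top, and finally remove its negative part.

*Step 1. For every $s>0$ there are $v\in C_c^\infty(-s,s)$ with $|v|\le v(0)=1$ and $|v|_*$ arbitrarily small.*

Suppose that $|w(0)|\le C|w|_*$ for all test functions $w$. Taking $w=u'$ and translating gives $\|u'\|_\infty\le C\|u\|$ on $C_c^\infty$. By density, every element of $X$ would then have a continuous derivative, contrary to assumption.

So there are test functions $w$ with $w(0)=1$ and $|w|_*$ arbitrarily small. After multiplication by a fixed cutoff, they are supported in $(-s/2,s/2)$. Let $|w|$ attain its maximum at $t_0$, and take $v(t)=w(t+t_0)/w(t_0)$.

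*Step 2. There is $L>0$, depending only on $X$, with the following property. For every $0<s<1$ there are $u\in C_c^\infty(-s,s)$, equal to $1$ near $0$, with $-L\le u\le1$ and $|u|_*$ arbitrarily small.*

Since $C_c^\infty\subset X$ is continuous, there is an integer $d\ge0$ with $|v|_*\le C\|v\|_{C^d}$ for all test functions supported in $[-1,1]$. Choose $v_0,\dots,v_d$ from Step 1 and put $W=\prod_{i=0}^d(1-v_i)$. Then

$$1-W=\sum_{i=0}^dv_i\prod_{j<i}(1-v_j).$$

Multiplication by $\prod_{j<i}(1-v_j)$ is bounded for $|\cdot|_*$. Choosing the $v_i$ successively, we can therefore make $|1-W|_*$ as small as we wish.

We have $0\le W\le2^{d+1}$ and $W(t)=O(|t|^{d+1})$. Let $\chi\in C_c^\infty(-1,1)$ take values in $[0,1]$ and equal $1$ near $0$. By Leibniz's rule, $\|W\chi(\cdot/\delta)\|_{C^d}=O(\delta)$ as $\delta\to0$. For small $\delta$, the function

$$u=(1-W)+W\chi(\cdot/\delta)=1-W\big(1-\chi(\cdot/\delta)\big)$$

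has the required properties, with $L=2^{d+1}$.

*Step 3.* Fix $\zeta\in C_c^\infty(-\rho,\rho)$ with values in $[0,1]$ and equal to $1$ on $[-\rho/2,\rho/2]$. Let $N>L$ and $s_0=\rho/2$. For $i=1,\dots,N$, use Step 2 to choose $u_i\in C_c^\infty(-s_{i-1},s_{i-1})$ with $|u_i|_*<\eta/2$. Then choose $0<s_i\le s_{i-1}/2$ with $u_i=1$ on $[-s_i,s_i]$. Put

$$v=\frac1N\sum_{i=1}^Nu_i,\qquad b=\Big(1-\frac LN\Big)v+\frac LN\,\zeta.$$

Then $b\le1$, with equality near $0$. Lemma 2 gives $v\ge-L/N$. Since $\zeta=1$ on the support of $v$, it follows that $b\ge0$. Lemma 2 and the triangle inequality also give

$$\mathcal Mb\le b+\frac{2L+4}N,\qquad|b|_*\le\frac\eta2+\frac LN|\zeta|_*.$$

It remains to take $N$ large. ∎

*Proof of Theorem 2.* If $X\subset C^1$, then (VH) shows that no inner function is locally in $X$. Suppose that $X\not\subset C^1$, and fix $\chi_m\in C_c^\infty$ equal to $1$ on $[-m,m]$, for $m\ge1$.

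We construct smooth data for (7) inductively, so that (C) holds and (B) holds with $\eta_k=2^{-k}$. When stage $j$ is complete, put

$$\delta_j=\min\{\sigma_j,\ \Lambda(D_j)/(jD_j)\}>0.$$

At stage $k$ we require in addition that

$$\|T_k\|_\infty\le2^{-k},\qquad e_k\le2^{-k}\delta_j\ \ (j<k),\qquad\|\chi_m(\psi_k-\psi_{k-1})\|\le2^{-k}\ \ (m\le k).\tag{17}$$

Whatever choices are made, $g_k-g_{k-1}=T_k-B_kg_{k-1}$ is supported in $[-R,R]$, where $R=1+\max_{j\le k}|r_j|$. By (16), the last requirement holds once $|T_k|_*$ and $|B_kg_{k-1}|_*$ are small enough. Only boundedly many translates of $b_k$ contribute to $B_kg_{k-1}$. Hence $|B_kg_{k-1}|_*\le C|b_k|_*$, where $C$ is determined by $k$ and the earlier stages.

Choose $\rho_k\le1/4$ with $2\rho_k<2^{-k}\delta_j$ for all $j<k$. Take $b_k$ from Lemma 4 with $\rho=\rho_k$ and a sufficiently small $\eta\le2^{-k}$. Choose $0<\sigma_k<\rho_k$ so that $b_k=1$ on $[-\sigma_k,\sigma_k]$. This determines $G_k$.

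For each component $J$ of $G_k$, take $\phi_J\in C_c^\infty$ positive on $J$ and zero elsewhere, and put $T_k=\sum_Jc_J\phi_J$. There are arbitrarily small $c_J>0$ for which

$$\int_Jg_k=\int_J(1-B_k)g_{k-1}+c_J\int\phi_J$$

is a positive rational number. Choose them so small that (17) holds, and let $D_k$ be a common denominator of these integrals. This completes stage $k$.

By (17), $\varepsilon_j\le\delta_j/2$ for every $j$, so (A) and (10) hold. Lemma 3 shows that $\psi$ is an inner function for $\alpha$, and Section 4 shows that it has property (i). Finally, for each $m$, the sequence $\chi_m\psi_k$ is Cauchy in $X$ by (17), and it converges uniformly to $\chi_m\psi$. Since $X\subset\mathcal D'$ continuously, $\chi_m\psi\in X$. Any $\chi\in C_c^\infty$ satisfies $\chi=\chi\chi_m$ for large $m$, so $\psi$ is locally in $X$. ∎

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $\Lambda(H)$ | least modulus of a nontrivial integer combination of the weights with coefficients bounded by $H$ |
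| $r_k$ | dense sequence of dyadic rationals |
| $b_k$, $B_k$ | cutoff of stage $k$, and its periodization about $r_k$ |
| $\sigma_k$, $\rho_k$ | inner and outer radii of $b_k$ |
| $T_k$ | term added to the derivative at stage $k$ |
| $\psi_k$, $g_k$ | approximations of stage $k$ to $\psi$ and $\psi'$ |
| $G_k$ | open set outside which $g_k$ vanishes |
| $D_k$ | common denominator of the plateau values of $\psi_k$ |
| $\varepsilon_k$ | bound for the uniform error of $\psi_k$ |
| $\mathcal M$ | supremum of centred means |
| $C_c^\infty$, $\mathcal D'$ | test functions and distributions on $\mathbb R$ |
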